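# Online Tracking Control of Square Nonlinear Systems without a Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online learning on a physical system is usually guided by an approximate model, which avoids the dimension dependence of derivative-free methods. We show that for reference tracking with equally many inputs and outputs, the policy class can replace the model. We assume that the policies are bi-Lipschitz in their command and stay within a bounded distance of a baseline input. One of them must give a bounded closed loop whose tracking error is $\kappa$-Lipschitz in the command, with $\kappa<1$. The dynamics are otherwise unknown and may be nonsmooth, non-affine in the input, time-varying and never reset.

We reduce this problem to online least-squares regression by means of Borsuk's theorem. For $N$ policies, the cumulative squared error is, with high probability, at most $1/(1-\kappa)$ times that of the good policy plus $O(\ln N)$. This term depends neither on the horizon $T$ nor explicitly on any dimension. For Lipschitz classes with $d$ parameters it becomes $O(d\ln T)$. With one additional input, the same assumptions can force a cost linear in $N$, up to $N$ exponential in the dimension. A variant for unstable systems, under a linear growth condition and a known error budget, has error energy polynomial in $N$. The general algorithm is not computationally efficient, but it runs in polynomial time for smooth, affinely parameterized predictors.

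## 1 Introduction

A robot that follows a stream of references measures its error after every attempt. It does not measure the direction in which its input should have been changed. This article asks how much must be known in advance to make up for that missing information.

### 1.1 Motivation

Ma, Zeilinger and Muehlebach (2024) take the direction from an approximate Jacobian. If the resulting gradient has a small relative bias, their method has local regret $O(\sqrt T)$, without the dimension factor of zeroth-order methods. The absence of this factor matters because their inputs are entire trajectories. Their analysis leaves two questions open. Is a model necessary for dimension-free learning? And can a learner compete globally with a nonconvex policy class, without assuming a Łojasiewicz inequality?

A tracking policy maps a desired output to an input, so its inverse predicts which output a given input will produce. One experiment therefore tests all policies at once. This is not yet enough, because following the candidates one at a time can take a number of rounds linear in $N$ (Section 5). One would like to average their predictions and invert the average, but an average of invertible maps may be far from invertible. For example, the average of $u\mapsto u$ and $u\mapsto-u$ is constant.

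Our main observation is that, for square systems, a failure to invert always points to an informative experiment. A continuous predictor either reaches the reference, or assigns nearly the same output to two distant inputs. The true system separates those inputs, so trying one of them at random exposes an error of the predictor. The size of this error does not decrease with the dimension.

### 1.2 Online Learning

We seek bounds of the form

$$\sum_{t=1}^T|y_t-r_t|^2\le\rho\,J_T(\pi)+\text{additive term},$$

where $y_t$ is the output, $r_t$ is the reference, and $J_T(\pi)$ is the cost that the policy $\pi$ would have incurred in control from the start. For $\rho=1$ this is a bound on the policy regret.

We reduce this task to online regression. There, a learner proposes a function $f_t$, receives a finite set $Z_t$ of labeled points, and pays $\ell_t(f_t)$, where

$$\ell_t(g)=\sum_{(v,z)\in Z_t}|g(v)-z|^2 .$$

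We use two standard algorithms.

*Exponential weights* (Kivinen and Warmuth, 1999). Suppose that $N$ experts propose functions $g_t^j$ with $\ell_t(g^j_t)\le Q_t$. Let $f_t$ be their average with weights proportional to $\exp(-\sum_{s<t}\ell_s(g_s^j)/(2Q_s))$. Then, for all $j$ and $T$,

$$\sum_{t=1}^T\frac{\ell_t(f_t)-\ell_t(g_t^j)}{2Q_t}\le\ln N. \tag{1}$$

Indeed, $\exp(-|x|^2/(2Q_t))$ is concave on $|x|^2\le Q_t$. By Jensen's inequality, round $t$ multiplies the total weight by at most $\exp(-\ell_t(f_t)/(2Q_t))$. The total starts at $N$ and is never smaller than the weight of expert $j$.

*Online Newton Step* (Hazan, Agarwal and Kale, 2007). For $\alpha$-exp-concave losses on the unit ball of $\mathbb R^d$ with gradients bounded by $H$, this algorithm has regret $O((\alpha^{-1}+H)\,d\ln T)$.

### 1.3 Related Work

Fixed approximate Jacobians are also used in feedback optimization (Colombino et al., 2019) and iterative learning control (Balta et al., 2022). In these works, as in Ma et al. (2024), the designer supplies a sufficiently accurate model.

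Xu (2026) and Nakamura et al. (2026) compete with $N$ general policies at a cost logarithmic in $N$. They simulate each policy on known dynamics, and the latter name unknown dynamics as an open direction. For unknown dynamics and general costs, Li et al. (2023) obtain regret $\tilde O(N^{1/3}T^{2/3})$, plus a term exponential in the number of destabilizing candidates.

Fast rates in nonlinear adaptive control typically rely on a structured parameterization (Boffi et al., 2021; Boveiri and Mohajerin Esfahani, 2026) or on excitation (Wang et al., 2025; Muehlebach et al., 2025). Li (2026) needs neither for systems with a scalar input. With $d$ parameters and Gaussian noise, the least-squares regulator studied there has regret $T^{d/(d+2)}$ up to logarithms, and this rate is tight for that regulator. Unlike ours, that analysis covers persistent unbounded noise.

Several of our ingredients are borrowed:

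- Inverting a controller on measured data gives the *fictitious reference* of Safonov and Tsao (1997). Hindsight relabeling (Andrychowicz et al., 2017) and iterative inversion (Leibovich et al., 2023) are related. Hindsight labels alone do not remove the dependence on the size of the action space (Misra et al., 2024).
- Reductions to regression appear in Ross and Bagnell (2012) and Foster and Rakhlin (2020).
- Pait and Morse (1994) use cyclic switching when a linear estimate becomes singular.
- Approximation factors governed by a contraction modulus are familiar from projected fixed-point equations (Mou et al., 2020).

To our knowledge, the use of degree theory to choose experiments in online control is new, as are the resulting bounds. The table summarizes the comparison. Its first four rows allow costs other than tracking error.

| Reference | Dynamics | Class | Guarantee |
|---|---|---|---|
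| Ma et al. (2024) | nonlinear, approximate Jacobian known | smooth, parametric | local regret $O(\sqrt T)$ |
| Xu (2026) | known, linear | $N$ policies | $O(\ln N)$, strongly convex costs |
| Nakamura et al. (2026) | known, nonlinear | $N$ stabilizing policies | $O(\sqrt{T\ln N})$ |
| Li et al. (2023) | unknown, nonlinear | $N$ policies | $\tilde O(N^{1/3}T^{2/3})$ |
| Li (2026) | unknown, scalar input | $d$ parameters | $\tilde O(T^{d/(d+2)})$ |
| This article | unknown, square, Assumptions 2.1–2.3 | $N$ policies or $d$ parameters | $O(\ln N)$ or $O(d\ln T)$, with $\rho=1/(1-\kappa)$ |

### 1.4 Contribution

- Under Assumptions 2.1–2.3, we reduce tracking on an unknown square system to online regression (Theorem 2.1). No Jacobian, control direction or excitation condition is needed.
- We deduce logarithmic bounds for finite and for Lipschitz-parameterized policy classes (Corollary 2.1). For $\kappa=0$ these are ordinary policy regret bounds.
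- If the candidates' inputs grow linearly with past errors, and a bound on the good policy's error energy is known, the learner's error energy is polynomial in $N$ (Theorem 2.2).
- We give a polynomial-time version for smooth, affinely parameterized predictors (Corollary 3.1).
- We show that the logarithmic bound fails with one extra input, and also for learners that only select among the candidates. The factor $1/(1-\kappa)$ is necessary up to a constant, and so is the term $\ln N$ (Section 5).

### 1.5 Structure

Section 2 states the problem, the algorithm and the main results. Section 3 treats computation, and Section 4 applies the results to feedforward and feedback control. Section 5 proves the lower bounds, and Section 6 concludes. The two main theorems are proved in Appendices A and B.

## 2 Problem Setting: Online Tracking without a Model

In round $t$ the learner sees a reference $r_t\in\mathbb R^n$, applies an input $u_t\in\mathbb R^n$, and observes

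$$y_t=G_t(u_1,\dots,u_t)\in\mathbb R^n,\qquad e_t:=y_t-r_t .$$

The maps $G_t$ are unknown and include the initial state, the disturbances and any drift. The maps and the references are fixed in advance. If they are random, we condition on them. A round may be one sample or one complete rollout. We write $|\cdot|$ for the Euclidean norm and $\|v\|_t^2=\sum_{s\le t}|v_s|^2$.

The history is $x_t=(r_{1:t},u_{1:t-1},y_{1:t-1})$, together with any side information fixed in advance. A *policy* maps a command $c\in\mathbb R^n$ and a history to an input $\pi(c;x)$. Given commands $c_1,c_2,\dots$, let $y_t^\pi(c)$ be the output of the closed loop $u_s=\pi(c_s;x_s)$. In normal operation the command is the reference, so

$$e_t^\pi:=y^\pi_t(r)-r_t,\qquad J_T(\pi):=\|e^\pi\|_T^2 .$$

The algorithm uses a baseline input $\bar u_t$, computed from $x_t$ and possibly zero. It also uses the constants $K,M\ge1$, $D>0$ and $\kappa\in[0,1)$ from the assumptions below. Set

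$$\gamma=1-\kappa,\qquad \nu=\frac{\gamma}{4K},\qquad R=\frac{5D}{\nu},\qquad B=3MR .$$

Choose a tolerance $\epsilon\ge0$ and a probe length $\delta\in(0,R]$, and set

$$\lambda=\frac{32K^2BR}{\gamma\delta^2},\qquad Y=\frac{2\lambda B}{\gamma},\qquad \Gamma=4\gamma Y^2=C\,\frac{K^6M^4D^2}{\gamma^5}\Big(\frac R\delta\Big)^4, \tag{2}$$

where $C$ is a numerical constant. Let $\mathcal U_t$ be the closed ball of radius $R$ around $\bar u_t$. A function $g:\mathcal U_t\to\mathbb R^n$ is *admissible* if it is continuous, $|g(\bar u_t)|\le D$, and $|g|\le2R$ on $\mathcal U_t$.

**Algorithm 1 (Invert or Probe).** In each round $t$:

1. *Prediction.* Obtain an admissible $f_t$ from an online regression algorithm.
2. *Search.* Find either a *root*, meaning $u\in\mathcal U_t$ with $|f_t(u)|\le\epsilon$, or a *flat pair*, meaning $a,b\in\mathcal U_t$ with $|a-b|\ge\delta$ and $|f_t(a)-f_t(b)|\le\nu|a-b|$.
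3. *Implementation.* Given a root, apply it as $u_t$. Given a flat pair, choose $u_t\in\{a,b\}$ by a fair coin and call the other point $u_t'$. Observe $e_t$.
4. *Update.* Pass the following labeled points to the regression algorithm:

$$Z_t=\begin{cases}\{(u_t,\ e_t/\gamma)\}&\text{after a root},\\ \{(u_t,\ (1+\lambda)e_t/\gamma),\ (u_t',\ -\lambda e_t/\gamma)\}&\text{after a flat pair}.\end{cases}$$

Only one input is applied per round. Since $D\le\nu R$, the next lemma shows that the search always has a solution, even for $\epsilon=0$ and $\delta=R$.

**Lemma 2.1.** *Let $\mathcal U\subset\mathbb R^n$ be the closed ball of radius $R$ around $\bar u$, and let $f:\mathcal U\to\mathbb R^n$ be continuous. Then $f$ has a zero, or there are $a,b\in\mathcal U$ with $|a-b|=R$ and $|f(a)-f(b)|\le|f(\bar u)|$.*

*Proof.* We adapt the classical proof of invariance of domain (Deimling, 1985, §4). Take $\bar u=0$ and suppose that no such pair exists. For $\alpha\in[0,1]$ define

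$$H_\alpha(u)=f\big((1-\tfrac\alpha2)u\big)-f\big(-\tfrac\alpha2u\big)+(1-\alpha)f(0).$$

If $|u|=R$, the arguments of the first two terms are at distance $R$. Hence $|H_\alpha(u)|>|f(0)|-(1-\alpha)|f(0)|\ge0$. The maps $H_0=f$ and $H_1$ therefore have the same Brouwer degree at zero.

The map $H_1$ is odd. By Borsuk's theorem, a continuous odd map from a centered ball in $\mathbb R^n$ to $\mathbb R^n$ with no zero on the boundary has odd degree. Thus $f$ has nonzero degree, and so it has a zero. ∎

The first assumption concerns the policy alone.

**Assumption 2.1 (Regular Policy).** For every history $x_t$ and all commands $c,c'$,

$$|c-c'|\le|\pi(c;x_t)-\pi(c';x_t)|\le K|c-c'|,\qquad |\pi(r_t;x_t)-\bar u_t|\le D .$$

The lower constant is set to one by the choice of input units. The image of $\pi(\cdot\,;x_t)$ is closed, and it is open by invariance of domain, so this map is a bijection of $\mathbb R^n$. We define the *predicted error*

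$$h_t^\pi(u):=\pi(\cdot\,;x_t)^{-1}(u)-r_t .$$

It is determined by the history and satisfies

$$|a-b|/K\le|h_t^\pi(a)-h_t^\pi(b)|\le|a-b|,\qquad|h^\pi_t(\bar u_t)|\le D. \tag{3}$$

In particular, it is admissible. The other two assumptions are required only of the policy with which we compete.

**Assumption 2.2 (Sensitivity).** For all $t$ and all command sequences $c,c'$,

$$\big\|(y^\pi(c)-c)-(y^\pi(c')-c')\big\|_t\le\kappa\,\|c-c'\|_t .$$

**Assumption 2.3 (Bounded Response).** For all $t$ and $c$,

$$|y_t^\pi(c)-r_t|\le M\Big(D+\max_{s\le t}|c_s-r_s|\Big).$$

Assumption 2.2 says that a change of command produces roughly the same change of output. It holds with $\kappa=0$ if $\pi$ tracks exactly up to an additive disturbance. It takes the place of a bound on the modeling error, but the learner is not told which policy satisfies it.

**Theorem 2.1.** *Let $\pi$ satisfy Assumptions 2.1–2.3, and let $p\in(0,1)$. Run Algorithm 1 with any regression algorithm that produces admissible functions, and put*

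$$\mathrm{Reg}_T(\pi)=\sum_{t=1}^T\big(\ell_t(f_t)-\ell_t(h_t^\pi)\big).$$

*With probability at least $1-p$, simultaneously for all $T$,*

$$\sum_{t=1}^T|e_t|^2\le\frac{J_T(\pi)}{1-\kappa}+\gamma\,\mathrm{Reg}_T(\pi)+\gamma Y^2\ln\frac1p+2B\epsilon T. \tag{4}$$

*Moreover, $|g(v)-z|\le Y$ always holds for $(v,z)\in Z_t$ and admissible $g$.*

The proof is given in Appendix A. It also shows that $\kappa$ need only be an upper bound. If $\pi$ satisfies Assumption 2.2 with some $\kappa_0<\kappa$, the factor multiplying $J_T(\pi)$ improves to $1/(1-\kappa_0^2/\kappa)$.

**Corollary 2.1.** *Let every policy in a known class $\Pi$ satisfy Assumption 2.1. Let an unknown $\pi\in\Pi$ also satisfy Assumptions 2.2 and 2.3. Take $\epsilon=0$ and $\delta=R$.*

*(i) If $|\Pi|=N$, then Algorithm 1 with exponential weights satisfies, with probability at least $1-p$ and for all $T$,*

$$\sum_{t=1}^T|e_t|^2\le\frac{J_T(\pi)}{1-\kappa}+\Gamma\ln\frac Np .$$

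*(ii) Let $\Pi=\{\pi_\omega:\omega\in\Omega\}$, where $\Omega$ is any subset of the unit ball of $\mathbb R^d$. Suppose that $|\pi_\omega(c;x_t)-\pi_{\omega'}(c;x_t)|\le\Lambda|\omega-\omega'|$ whenever $|c-r_t|\le2R$. For a given $T$, the same bound is attained with $\ln N$ replaced by $1+d\ln(1+2\Lambda T/R)$.*

*Proof.* (i) Use the predicted errors as experts. Their averages are admissible, and (1) with $Q_t=2Y^2$ gives $\mathrm{Reg}_T(\pi)\le4Y^2\ln N$. Now apply (4).

(ii) Use as experts an $R/(\Lambda T)$-net contained in $\Omega$, with at most $(1+2\Lambda T/R)^d$ points. Let $\pi'$ be the policy in the net closest to $\pi$. For $u\in\mathcal U_t$ put $c=r_t+h^\pi_t(u)$, so that $u=\pi(c;x_t)$ and $|c-r_t|\le2R$. The inverse of $\pi'$ is 1-Lipschitz, so

$$|h_t^{\pi'}(u)-h_t^\pi(u)|\le|\pi(c;x_t)-\pi'(c;x_t)|\le R/T .$$

There are at most $2T$ labeled points. The total losses of $\pi$ and $\pi'$ therefore differ by at most $4YR\le4Y^2$. Apply (1) to $\pi'$ and (4) to $\pi$. ∎

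The neighboring policy $\pi'$ is never executed, so it need not even be stabilizing. Integrating the tail gives the same bounds in expectation, with $\ln(1/p)$ replaced by one.

For an unstable system, the candidates may disagree more and more as the error grows. The normalization technique of Goodwin et al. (1980) covers this case. Given $S_1>0$, define

$$S_t^2=S_1^2+\|e\|_{t-1}^2 .$$

**Theorem 2.2.** *Let $T\le\infty$ and $D\ge1$. Let $N$ known policies satisfy Assumption 2.1 with $D$ replaced by $DS_t$. Suppose that one of them satisfies Assumption 2.2 and $J_T(\pi)\le S_1^2$, where $S_1$ is known. Then a rescaled version of Algorithm 1 satisfies, with probability at least $1-p$,*

$$\sum_{t=1}^T|e_t|^2\le S_1^2\,\exp(1/\gamma)\,(N/p)^{\Gamma},$$

*where $\Gamma$ is given by (2) with $M=2$ and $\delta=R$. In particular, if $T=\infty$, then $e_t\to0$ almost surely.*

Assumption 2.3 is not needed here, and all other candidates may be destabilizing. The proof is given in Appendix B.

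## 3 Interpretation of Algorithm 1 as a Safeguarded Newton Method

Lemma 2.1 is an existence statement. For smooth predictors, the search can be carried out by Newton's method, stopped when the Jacobian becomes nearly singular.

**Proposition 3.1.** *Let $f$ be admissible with a $\beta$-Lipschitz Jacobian on $\mathcal U_t$. Let $0<\epsilon\le D$ and $\delta=\min\{\nu/\beta,\,D/\nu\}$. Then a root or a flat pair is found after at most $8\beta D/\nu^2+\lceil\log_2(D/\epsilon)\rceil$ damped Newton steps.*

*Proof.* Start from $u=\bar u_t$, and stop if $|f(u)|\le\epsilon$. If some unit vector $v$ satisfies $|f'(u)v|\le\nu/2$, return $(u,u+\delta v)$. This pair is flat because

$$|f(u+\delta v)-f(u)|\le\nu\delta/2+\beta\delta^2/2\le\nu\delta .$$

Otherwise set

$$u^+=u-\alpha f'(u)^{-1}f(u),\qquad\alpha=\min\Big\{1,\frac{\nu^2}{4\beta|f(u)|}\Big\}.$$

The step has length at most $2\alpha|f(u)|/\nu$, and

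$$|f(u^+)|\le(1-\alpha)|f(u)|+2\beta\alpha^2|f(u)|^2/\nu^2\le(1-\alpha/2)|f(u)| .$$

By induction, $|u-\bar u_t|\le4(D-|f(u)|)/\nu$. Hence each step and the final pair lie in $\mathcal U_t$. A step with $\alpha<1$ lowers $|f|$ by at least $\nu^2/(8\beta)$, and a step with $\alpha=1$ at least halves it. ∎

**Corollary 3.1.** *Let $\pi$ satisfy Assumptions 2.1–2.3, and let $T\ge2$. Suppose that $h_t^\pi=g_t(\cdot\,;\theta^\star)$ for a fixed $\theta^\star$ in the unit ball of $\mathbb R^d$, where $g_t$ is known given $x_t$ and affine in $\theta$. Suppose that for all $|\theta|\le1$, the function $g_t(\cdot\,;\theta)$ is admissible and has a $\beta$-Lipschitz Jacobian. Take $\epsilon=D/T$ and $\delta$ as in Proposition 3.1. Then Algorithm 1 with the Online Newton Step satisfies, with probability at least $1-p$,*

$$\sum_{t=1}^T|e_t|^2\le\frac{J_T(\pi)}{1-\kappa}+O\Big(\Gamma\big(d\ln T+\ln\tfrac1p\big)\Big).$$

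*Each round requires one regression update and $O(\beta D/\nu^2+\ln T)$ singular value decompositions of $n\times n$ Jacobians.*

*Proof.* As functions of $\theta$, the losses are $1/(4Y^2)$-exp-concave. The linear part of $\theta\mapsto g_t(v;\theta)$ has norm at most $2R$, so their gradients are bounded by $8RY$. Hence $\mathrm{Reg}_T(\pi)=O(Y^2d\ln T)$. Apply (4) and Proposition 3.1. ∎

Only the true predictor has to be invertible. The estimates may be singular or have the wrong orientation.

## 4 Connection to Cyber-Physical Systems and Robotics

**Feedforward control.** Let each round be a rollout, with $y_t=G(u_t)+w_t$ and $G$ being $L$-Lipschitz. Suppose that $\pi$ is $L_\pi$-Lipschitz and $G\circ\pi-\mathrm{id}$ is $\kappa$-Lipschitz. Then Assumption 2.2 holds for any disturbances $w_t$. Moreover,

$$\gamma|c-c'|\le|G(\pi(c))-G(\pi(c'))|\le L|\pi(c)-\pi(c')| .$$

A good policy is therefore automatically bi-Lipschitz, with $K=LL_\pi/\gamma$ after rescaling the input. Candidates without this property can be removed from the class.

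The remaining conditions hold with $\bar u_t=0$ and $M=2$, provided that $D$ bounds $|e^\pi_t|$ and the candidates' inputs. Corollary 2.1 thus applies to neural networks with Lipschitz activations, bounded weights and bounded references. Apart from the conditioning $K$, the length of the rollout and the number of hidden states enter the bound only through the signal scale $D$ and, logarithmically, through $\Lambda$.

**Approximate models.** Suppose that a feedforward map $\psi$ works well only on the references that actually occur. Given a bi-Lipschitz model $\widehat G$, define

$$\pi(c;x_t)=\widehat G^{-1}\big(\widehat G(\psi(r_t))+c-r_t\big),\qquad\text{so that}\qquad h_t^\pi(u)=\widehat G(u)-\widehat G(\psi(r_t)).$$

This policy has the same cost as $\psi$, and Assumption 2.2 becomes

$$\big|G(u)-G(u')-\big(\widehat G(u)-\widehat G(u')\big)\big|\le\kappa\,|\widehat G(u)-\widehat G(u')| .$$

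By Corollary 2.1, it suffices that one model in a list of uniformly bi-Lipschitz models has this rough accuracy. Not knowing which one adds $\Gamma$ times the logarithm of the length of the list.

For a single linear model $\mathcal G$ and $\psi=\psi(\omega;\cdot)$, the predictor with parameter $\omega_t$ has the root $\psi(\omega_t;r_t)$, so no probing is needed. The gradient of $\ell_t$ at $\omega_t$ is then $(2/\gamma)(\partial_\omega\psi)^{\mathsf T}\mathcal G^{\mathsf T}e_t$. Up to scale, this is the approximate gradient of Ma et al. (2024).

**Feedback control.** Let each round be one sample of

$$y_t=F(u_t;x_t)+w_t,$$

where $F$ is an unknown member of a known class and is uniformly bi-Lipschitz in $u_t$. The policy $F(\cdot\,;x_t)^{-1}$ gives $y^\pi(c)=c+w$, so $\kappa=0$. Suppose that $|w_t|\le D$ and that the inverses form a class as in Corollary 2.1(ii). Then, with high probability,

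$$\sum_{t\le T}|y_t-r_t|^2-\sum_{t\le T}|w_t|^2=O(d\ln T)$$

on a single trajectory. This covers multivariable systems that are nonlinear in both the input and the parameters.

A known delay is also covered. Suppose that $y_t$ becomes available only at the start of round $t+\tau$, and that the policies and the baseline use only available data. Theorem 2.1 applies unchanged. Running $\tau$ interleaved copies of exponential weights (Weinberger and Ordentlich, 2002) multiplies the additive terms of Corollary 2.1 by at most $\tau$.

## 5 Lower Bounds

**Theorem 5.1.** *Let $N\le\frac12\exp((n-1)/8)$ and $1\le T\le N/2$. In each case below there is a class of $N$ policies satisfying Assumption 2.1 with the following property. Every randomized learner of the stated kind has expected cost at least $T/2$ on some system for which a policy $\pi$ of the class satisfies Assumptions 2.2 and 2.3.*

*(i) The system has $n+1$ inputs and $n$ outputs, and is static and 4-Lipschitz. Here $K=D=4$, $M=1$, $\kappa=0$ and $J_T(\pi)=0$. The learner is arbitrary.*

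*(ii) The system is square, $K=9$, $D=3$, $M=1$, $\kappa=0$ and $J_T(\pi)=0$. In each round, the learner applies the input $\pi_i(r_t;x_t)$ of some candidate.*

*(iii) The system is square, $\kappa\in[2/3,1)$ is given, $K=1$, $D=2/\sqrt\gamma$, $M=2$ and $J_T(\pi)=16\gamma T$. The learner is arbitrary.*

Part (i) shows that the equality of dimensions used in Lemma 2.1 is essential. Part (ii) applies to switching control, optimism, posterior sampling and certainty equivalence, whenever they select a policy from the class and apply it unmodified. By part (iii), any fixed factor $\rho<1/(32(1-\kappa))$ requires an additive term of order $N$.

*Proof.* Choose unit vectors $v_1,\dots,v_N\in\mathbb R^{n-1}$ with $|\langle v_i,v_j\rangle|\le1/2$ for $i\ne j$. They can be chosen greedily, because the set $\{x:|\langle x,v\rangle|>1/2\}$ has normalized measure at most $2\exp(-(n-1)/8)$ on the sphere (Ball, 1997, Lemma 2.2). We pad them with zeros where needed and take $\bar u_t=0$.

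In each case we construct systems $G^0,G^1,\dots,G^N$ with two properties:

- On the learner's allowed inputs, $G^j$ agrees with $G^0$ outside a set $A_j$, and these sets are disjoint.
- Every round on $G^0$ has expected cost at least one.

These properties suffice. Run the learner on $G^0$, and draw $j$ uniformly and independently. Given the run, its $T$ inputs miss $A_j$ with probability at least $1-T/N\ge1/2$. In that event the run on $G^j$ is identical. Hence the expected cost, averaged over $j$, is at least $T/2$.

(i) Let $r_t$ be a fixed unit vector. Let $O_j$ be a linear isometry from $\mathbb R^n$ onto $v_j^\perp\subset\mathbb R^{n+1}$, and set

$$\pi_j(c)=O_jc+3|c|v_j .$$

This map stretches distances by a factor between $1$ and $\sqrt{10}$. Let $G^j(u)$ be the projection of $O_j^{\mathsf T}u$ onto the centered ball of radius $(\langle u,v_j\rangle-2|O_j^{\mathsf T}u|)_+$. Then $G^j$ is $(1+\sqrt5)$-Lipschitz and $G^j(\pi_j(c))=c$.

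The map $G^j$ vanishes unless the angle between $u$ and $v_j$ is less than $30^\circ$. These cones are disjoint, so we can take $G^0=0$.

(ii) Let $r_t=0$ and $\phi_j(c)=(1-2|c-\langle c,v_j\rangle v_j|)_+$. Set

$$\pi_j(c)=3\big(c+\phi_j(c)v_j\big),\qquad G^j(u)=u/3-\phi_j(u/3)v_j .$$

The function $\phi_j$ is 2-Lipschitz and constant along $v_j$. Hence these two maps are mutually inverse, with Lipschitz constants at most $9$ and $1$. The allowed inputs are $\pi_i(0)=3v_i$, and $G^j(3v_i)=v_i$ for $i\neq j$. Take $G^0(u)=u/3$ and $A_j=\{3v_j\}$.

(iii) Let $r_t=0$, write $u=(u_0,\tilde u)\in\mathbb R\times\mathbb R^{n-1}$, and let $\xi_t$ be independent fair signs. Put $\phi_0=0$ and $\phi_j(\tilde u)=(1-\sqrt\gamma\,|\tilde u-Dv_j|)_+$. The sets $\{\phi_j>0\}$ are disjoint balls of radius $D/2$. Define

$$G_t^j(u)=\big(u_0+\xi_t(1-\phi_j(\tilde u)),\ 2\gamma\tilde u\big),\qquad\pi_j(c)=c+(0,Dv_j).$$

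Since $\gamma\le1/3$, the squared Lipschitz constant of $G_t^j\circ\pi_j-\mathrm{id}$ is at most $\gamma+(1-2\gamma)^2\le\kappa^2$. The cost of $\pi_j$ is $(2\gamma D)^2=16\gamma$ per round, and Assumption 2.3 follows with $M=2$. On $G^0$ the expected cost of a round is at least $\mathbb E(u_0+\xi_t)^2\ge1$. The lower bound on the average then holds for some fixed $j$ and some fixed sign sequence. ∎

**Proposition 5.1.** *Let $N=2^k$, $T\ge k$, $n=K=D=M=1$ and $\kappa=0$. In the setting of Corollary 2.1(i), every learner has expected cost at least $\log_2N$ on some instance with $J_T(\pi)=0$. In the setting of Theorem 2.2 with $S_1=1$, every learner has cost at least $\sqrt N-1$ with probability at least $1/2$ on some such instance.*

*Proof.* Take $r_t=\bar u_t=0$. Draw $\sigma_1,\dots,\sigma_k$ as fair signs, and put $\sigma_t=0$ for $t>k$.

For the first claim use $y_t=u_t+\sigma_t$ and the $N$ policies $c-\sigma_t$. Each of the first $k$ rounds has expected cost at least one.

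For the second claim use $y_t=u_t+\sigma_tS_t$ and the policies $c-\sigma_tS_t$. In each of the first $k$ rounds, $S_{t+1}^2\ge2S_t^2$ with conditional probability at least $1/2$. With probability at least $1/2$, this happens at least $k/2$ times. Both claims then hold for some fixed sign sequence. ∎

## 6 Conclusions

For tracking with square systems, dimension-free learning does not require a given model. Under Assumptions 2.1–2.3, it is enough that some policy in the class has a closed loop that roughly follows its command. Learning to control then reduces to online regression, even for nonconvex classes and nonsmooth dynamics. The reason is topological, and the conclusion fails with one more input.

The result has limits. The assumptions force the input to act invertibly on the output. This excludes dead zones, and it can make $K$ large for non-minimum-phase systems over a finite horizon. The probes need input authority of order $KD/(1-\kappa)$. The constant $\Gamma$ is large and has not been optimized, and we report no experiments. Efficient algorithms for general network classes, and costs that penalize the input, remain open.

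## Appendix A Proof of Theorem 2.1

We first relate the learner's trajectory to the one that $\pi$ would have produced. Write

$$h_s=h_s^\pi(u_s),\qquad q_s=2\langle e_s,h_s\rangle-\gamma|h_s|^2 .$$

Let $e_t(u)$ denote the error that the input $u$ would produce in round $t$, following $u_1,\dots,u_{t-1}$.

**Lemma A.1.** *Let $\pi$ satisfy the bi-Lipschitz condition of Assumption 2.1, and Assumption 2.2. For every input sequence, every $t$ and all $a,b\in\mathbb R^n$,*

$$\|e-h-e^\pi\|_t\le\kappa\|h\|_t, \tag{5}$$

$$\|e\|_t^2\le\gamma^{-1}\|e^\pi\|_t^2+\sum_{s\le t}q_s, \tag{6}$$

$$\big|e_t(a)-e_t(b)-\big(h_t^\pi(a)-h_t^\pi(b)\big)\big|\le\kappa\,|h_t^\pi(a)-h_t^\pi(b)|. \tag{7}$$

*Proof.* Define the commands $c_s=r_s+h_s$, so that $\pi(c_s;x_s)=u_s$. By induction on $s$, the closed loop of $\pi$ under $c$ reproduces the given inputs, outputs and histories. Thus $y_s^\pi(c)-c_s=e_s-h_s$, and Assumption 2.2 with $c'=r$ gives (5).

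By (5) and convexity of the square,

$$\|e-h\|_t^2\le\big(\|e^\pi\|_t+\kappa\|h\|_t\big)^2\le\gamma^{-1}\|e^\pi\|_t^2+\kappa\|h\|_t^2 .$$

Expanding the left-hand side gives (6).

Finally, the commands that reproduce $(u_{1:t-1},a)$ and $(u_{1:t-1},b)$ differ only in round $t$, by $h^\pi_t(a)-h^\pi_t(b)$. Assumption 2.2 for these two sequences gives (7). ∎

If the sensitivity is $\kappa_0<\kappa$, the inequality $(x+\kappa_0y)^2\le x^2/(1-\kappa_0^2/\kappa)+\kappa y^2$ gives (6) with the improved factor mentioned in Section 2.

The next lemma charges $q_t$ to the regression algorithm.

**Lemma A.2.** *Let $\pi$ satisfy Assumptions 2.1 and 2.2. Condition on everything before the coin of round $t$, and suppose that $|e_t(u)|\le B$ on $\mathcal U_t$. Then there is a random variable $V_t$, determined by that coin, such that*

$$q_t\le\gamma\big(\ell_t(f_t)-\ell_t(h_t^\pi)\big)+2B\epsilon+V_t,\qquad\mathbb E\exp\Big(\frac{V_t}{\gamma Y^2}\Big)\le1 .$$

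*Proof.* Abbreviate $f=f_t$, $h=h_t^\pi$, $e=e_t$ and $\varphi=h-f$. Let $X=q_t-\gamma(\ell_t(f)-\ell_t(h))$. For each labeled point,

$$|f(v)-z|^2-|h(v)-z|^2=2\langle z,\varphi(v)\rangle+|f(v)|^2-|h(v)|^2. \tag{8}$$

*Root.* With $z=e/\gamma$, (8) gives

$$X=2\langle e,f(u_t)\rangle-\gamma|f(u_t)|^2\le2B\epsilon .$$

We take $V_t=0$.

*Flat pair.* Summing (8) over both labeled points gives

$$X=2\langle e,f(u_t)\rangle+\gamma|h(u_t')|^2-\gamma|f(u_t)|^2-\gamma|f(u_t')|^2-2\lambda\langle e,\varphi(u_t)-\varphi(u_t')\rangle .$$

The first two terms sum to at most $4BR+4R^2\le8BR$. Hence

$$X\le V_t:=8BR-2\lambda\langle e,\varphi(u_t)-\varphi(u'_t)\rangle .$$

Let $\Delta$ denote the value at $a$ minus the value at $b$. By (7),

$$\langle\Delta e,\Delta h\rangle\ge\gamma|\Delta h|^2,\qquad|\Delta e|\le2|\Delta h| .$$

By flatness and (3), $|\Delta f|\le\nu K|\Delta h|=\gamma|\Delta h|/4$. Therefore

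$$\langle\Delta e,\Delta\varphi\rangle\ge\frac\gamma2|\Delta h|^2\ge\frac{\gamma\delta^2}{2K^2}.$$

Averaging over the coin and using the definition of $\lambda$, we obtain

$$\mathbb EV_t=8BR-\lambda\langle\Delta e,\Delta\varphi\rangle\le-8BR .$$

Next, $|\Delta\varphi|\le(1+\nu)|a-b|\le3R$. Each of the two values of $V_t$ therefore differs from the mean by

$$\lambda\,|\langle e_t(a)+e_t(b),\Delta\varphi\rangle|\le6\lambda BR .$$

Put $\eta=1/(\gamma Y^2)=\gamma/(4\lambda^2B^2)$. Using $\cosh x\le\exp(x^2/2)$, we conclude that

$$\ln\mathbb E\exp(\eta V_t)\le\eta\big(-8BR+18\eta\lambda^2B^2R^2\big)=\eta\big(-8BR+\tfrac92\gamma R^2\big)\le0 .\qquad∎$$

*Proof of Theorem 2.1.* Every applied input lies in $\mathcal U_s$. By (3), the commands that reproduce these inputs, followed by any $u\in\mathcal U_t$, lie within $2R$ of the references. Assumption 2.3 then gives

$$|e_t(u)|\le M(D+2R)\le B ,$$

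so Lemma A.2 applies in every round. Also, for admissible $g$ and $(v,z)\in Z_t$,

$$|g(v)-z|\le2R+(1+\lambda)B/\gamma\le Y,$$

because $2R\le B$ and $\lambda\ge2$.

By Lemma A.2, $\exp\big(\sum_{t\le T}V_t/(\gamma Y^2)\big)$ is a nonnegative supermartingale with initial value one. By Ville's inequality, with probability at least $1-p$ it never exceeds $1/p$. On that event,

$$\sum_{t\le T}q_t\le\gamma\,\mathrm{Reg}_T(\pi)+2B\epsilon T+\gamma Y^2\ln(1/p)\qquad\text{for all }T .$$

Substituting this into (6) proves (4). ∎

## Appendix B Proof of Theorem 2.2

Take $M=2$, $\epsilon=0$ and $\delta=R$. In round $t$, multiply $D,R,\delta,B$ and $Y$ by $S_t$, which is known before the round. This leaves $\nu$ and $\lambda$ unchanged. Use exponential weights with $Q_t=2Y^2S_t^2$.

We first verify the error bound needed in Lemma A.2. By (5),

$$\gamma\|h\|_{t-1}\le\|e\|_{t-1}+\|e^\pi\|_{t-1}\le2S_t .$$

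Now apply (5) with any $u\in\mathcal U_t$ as the input of round $t$. Since $|h_t^\pi(u)|\le2RS_t$ and $R\ge20/\gamma$,

$$|e_t(u)|\le2|h_t^\pi(u)|+|e_t^\pi|+\|h\|_{t-1}\le(4R+3/\gamma)S_t\le BS_t .$$

Hence Lemma A.2 holds with the rescaled constants, and every expert has loss at most $Q_t$.

Divide the inequality of Lemma A.2 by $S_t^2$ and sum over $t$. Apply (1) to the regression terms, and Ville's inequality to $\exp\big(\sum_tV_t/(\gamma Y^2S_t^2)\big)$. With probability at least $1-p$, for every finite $k\le T$,

$$\sum_{t\le k}\frac{q_t}{S_t^2}\le4\gamma Y^2\ln N+\gamma Y^2\ln\frac1p\le\Gamma\ln\frac Np .$$

By (6), all partial sums of $|e_t|^2-\gamma^{-1}|e_t^\pi|^2-q_t$ are nonpositive. The weights $S_t^{-2}$ are positive and nonincreasing, so summation by parts shows that the weighted sums are nonpositive too. Since $\sum_{t\le k}|e^\pi_t|^2/S_t^2\le1$, it follows that

$$\ln\frac{S_{k+1}^2}{S_1^2}=\sum_{t\le k}\ln\Big(1+\frac{|e_t|^2}{S_t^2}\Big)\le\sum_{t\le k}\frac{|e_t|^2}{S_t^2}\le\frac1\gamma+\Gamma\ln\frac Np .$$

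Exponentiating proves the bound. The algorithm does not depend on $p$. For $T=\infty$, letting $p\to0$ shows that $\sum_t|e_t|^2$ is almost surely finite, and hence $e_t\to0$. ∎
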